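\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\RR}{\mathrm{RR}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\EM}{\mathrm{EM}}

\title{Agreement Concerning Effect-Measure Modification:\\ A Proof by Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment can look stronger in one stratum on one scale and stronger in a second stratum on another. Shannin and Brumback proved that, for two strata with risks in $(0,1)$, agreement between the relative risks of an outcome and of its opposite forces the risk difference, the odds ratio, and both cumulative hazard ratios to agree as well. We give a short proof with no case analysis. Agreement of the two relative risks survives when every risk is replaced by its square root, and repeating this replacement turns a relative risk into a cumulative hazard ratio. Apart from the standard limit for the logarithm, the proof uses only elementary algebra. We also recover, from the area of a triangle, the result that agreement has probability $5/6$ when the four risks are independent and uniform on $(0,1)$.
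\end{abstract}

\noindent\textbf{Keywords:} Effect-Measure Modification, Relative Risks, Cumulative Hazard Ratios, Risk Difference, Odds Ratio

\section{Introduction}

Which of two subpopulations responds more to a treatment is a question whose answer can change with the effect measure. Brumback and Berg studied such changes for the relative risk, risk difference, and odds ratio. \cite{BB} The relative risk is also sensitive to whether one counts deaths or survivals, a point raised by Sheps and developed by Huitfeldt et al. \cite{Sheps,Huitfeldt} There are thus two relative risks, one for each outcome.

Shannin and Brumback showed that these two measures control four others. If the two relative risks agree on the direction of modification between two strata, with risks in $(0,1)$, then the risk difference, the odds ratio, and the two cumulative hazard ratios share that direction. \cite{SB} Theirs is the only earlier proof of the full theorem that we know. It divides into cases according to the order of the risks, and its hardest case is settled in an appendix by a power series and the differentiation of two auxiliary functions.

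We prove the theorem for all orders of the risks at once. The hypothesis consists of two inequalities between products. Adding them gives the result for the risk difference. That result shows that the hypothesis passes from the risks to their square roots, and iterating gives the cumulative hazard ratios. No result of \cite{SB} is assumed.

Section \ref{Measures} defines the effect measures and agreement. Section \ref{Theorem} states the theorem and contains its whole proof. Section \ref{Discussion} compares the proof with earlier work. Appendix A gives a short derivation of the probability $5/6$ found in \cite{SB} for independent uniform risks. Appendix B extends agreement to risks of 0 or 1, provided that neither stratum has risks $(0,0)$ or $(1,1)$.

\section{The Six Effect Measures}
\label{Measures}

Stratum $P$ has risk $p_1$ under control and $p_2$ under treatment. The corresponding risks in stratum $Q$ are $p_3$ and $p_4$. As in \cite{SB}, all four lie in $(0,1)$, and the effect measures for $P$ are
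\begin{align*}
\RR_P &= \frac{p_2}{p_1}, &
\HR_P &= \frac{\log(1-p_2)}{\log(1-p_1)}, &
\RD_P &= p_2-p_1,\\
\RR^*_P &= \frac{1-p_1}{1-p_2}, &
\HR^*_P &= \frac{\log p_1}{\log p_2}, &
\OR_P &= \frac{p_2(1-p_1)}{p_1(1-p_2)}.
\end{align*}
The first row lists the relative risk, the cumulative hazard ratio, and the risk difference. The second lists the other relative risk, the other cumulative hazard ratio, and the odds ratio. For $Q$, replace $(p_1,p_2)$ by $(p_3,p_4)$. The five ratios are positive.

\subsection{Agreement}

Two measures \emph{disagree} when one is strictly larger in $P$ and the other is strictly larger in $Q$. A set of measures \emph{agrees} when no two of its members disagree. One may equivalently describe direction as movement toward, away from, or across the null, because within a stratum all six measures lie on the same side of their null values.

\subsection{The Relative Risk Ratios}

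For $p=(p_1,p_2,p_3,p_4)$, write
\[
R(p)=\frac{\RR_Q}{\RR_P}=\frac{p_1p_4}{p_2p_3},
\qquad
R^*(p)=\frac{\RR^*_Q}{\RR^*_P}=\frac{(1-p_2)(1-p_3)}{(1-p_1)(1-p_4)}.
\]
The two relative risks agree exactly when the strata can be named so that
\begin{equation}
\label{H}
R(p)\ge 1 \quad\text{and}\quad R^*(p)\ge 1.
\end{equation}
We write $p^t=(p_1^t,p_2^t,p_3^t,p_4^t)$. Table \ref{Roots} illustrates the idea of the proof.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$t$ & $1$ & $1/2$ & $1/4$ & $1/8$ & $t\to0$\\
\midrule
$R(p^t)$   & 2.40 & 1.55 & 1.24 & 1.12 & 1\\
$R^*(p^t)$ & 1.07 & 1.20 & 1.31 & 1.37 & $\HR^*_Q/\HR^*_P\approx1.45$\\
\bottomrule
\end{tabular}
\caption{Repeated square roots of $p=(0.4,0.5,0.1,0.3)$. Both relative risk ratios stay above 1, and the second climbs to $\HR^*_Q/\HR^*_P$.}
\label{Roots}
\end{table}

\section{Theorem: Agreement of the Two Relative Risks Forces Agreement of All Six Effect Measures}
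\label{Theorem}

\noindent\textbf{Theorem} (Shannin and Brumback)\textbf{.}
\emph{Let $p_1,p_2,p_3,p_4\in(0,1)$. If $\RR$ and $\RR^*$ agree, then the set $\{\RR,\RR^*,\HR,\HR^*,\RD,\OR\}$ agrees.}

\medskip
We name the strata so that \eqref{H} holds and show that $\EM_Q\ge\EM_P$ for each of the four remaining measures $\EM$.

\subsection{RD agrees with the relative risks.}

Expanding the products shows that
\begin{equation}
\label{sum}
\RD_Q-\RD_P=(p_1+p_4)-(p_2+p_3)
=\bigl[p_1p_4-p_2p_3\bigr]+\bigl[(1-p_2)(1-p_3)-(1-p_1)(1-p_4)\bigr].
\end{equation}
Both brackets are nonnegative by \eqref{H}, so $\RD_Q\ge\RD_P$.

\subsection{HR* agrees with the relative risks.}
\label{Star}

By \eqref{H} and \eqref{sum}, the product and the sum of the pair $(p_1,p_4)$ are at least those of the pair $(p_2,p_3)$. The quantity
\begin{equation}
\label{mono}
(1+\sqrt{x})(1+\sqrt{y})=1+\sqrt{xy}+\sqrt{x+y+2\sqrt{xy}}
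\end{equation}
increases with the product $xy$ and with the sum $x+y$. Factoring $1-p_i=(1-\sqrt{p_i})(1+\sqrt{p_i})$ therefore gives
\begin{equation}
\label{step}
\frac{R^*(p^{1/2})}{R^*(p)}
=\frac{(1+\sqrt{p_1})(1+\sqrt{p_4})}{(1+\sqrt{p_2})(1+\sqrt{p_3})}\ge1.
\end{equation}
Also $R(p^{1/2})=\sqrt{R(p)}\ge1$. Hence $p^{1/2}\in(0,1)^4$ again satisfies \eqref{H}, and we may repeat the step:
\begin{equation}
\label{chain}
1\le R^*(p)\le R^*(p^{1/2})\le R^*(p^{1/4})\le\cdots.
\end{equation}
Since $(1-x^t)/t\to-\log x$ as $t\to0$, this sequence converges to
\begin{equation}
\label{limit}
\lim_{t\to0}\frac{(1-p_2^t)(1-p_3^t)}{(1-p_1^t)(1-p_4^t)}
=\frac{\log p_2\,\log p_3}{\log p_1\,\log p_4}
=\frac{\HR^*_Q}{\HR^*_P}.
\end{equation}
Thus $\HR^*_Q/\HR^*_P\ge R^*(p)\ge1$.

\subsection{HR agrees with the relative risks.}
\label{Flip}

Replace $p$ by $(1-p_2,\,1-p_1,\,1-p_4,\,1-p_3)$. In each stratum this exchanges $\RR$ with $\RR^*$ and $\HR$ with $\HR^*$. It therefore preserves \eqref{H}, and Section \ref{Star} gives $\HR_Q/\HR_P\ge R(p)\ge1$.

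\subsection{OR agrees with the relative risks.}

Since $\OR=\RR\cdot\RR^*$, we have $\OR_Q/\OR_P=R(p)R^*(p)\ge1$. This completes the proof. \hfill$\square$

\section{Discussion}
\label{Discussion}

\subsection{Proofs}

The proof in \cite[Section 8 and Appendix B]{SB} first sets aside qualitative modification and then relabels treatment groups so that treatment raises risk. For $\HR^*$ it separates $p_4>p_2$, $p_4<p_2$, and $p_4=p_2$. The second case requires the monotonicity of $\log(1-cx)/\log(1-x)$ in $x$ for $c>1$, which is deduced from the monotonicity of $(1-x)\log(1-x)/x$. For $\RD$ it makes a further division, by the order of $p_1$ and $p_3$.

These cases arise because that proof decides which one of the two relative risks a measure must follow. Identity \eqref{sum} uses both relative risks together, so no such decision is needed. The two monotonicity arguments are replaced by \eqref{mono}, whose monotonicity can be read from the formula.

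\subsection{Strictness of effect-measure modification}

The proof also settles ties. Suppose that \eqref{H} holds and that at least one of its inequalities is strict. Then $\RD_Q>\RD_P$ by \eqref{sum}, and $\OR_Q/\OR_P=R(p)R^*(p)>1$. If $R^*(p)>1$, the first inequality of \eqref{chain} is strict. If $R(p)>1$, the second is strict by \eqref{mono} and \eqref{step}. Hence $\HR^*_Q>\HR^*_P$, and the substitution of Section \ref{Flip} gives $\HR_Q>\HR_P$. In particular, strict modification of both relative risks in one direction gives strict modification of all six measures in that direction.

If instead $R(p)=R^*(p)=1$, then \eqref{H} holds under both namings of the strata, so none of the six measures is modified.

\subsection{Existing literature}

The theorem, the substitution in Section \ref{Flip}, and the argument for the odds ratio are taken from Shannin and Brumback. \cite{SB} Reaching a logarithm by repeated square roots goes back to Briggs \cite{Briggs}; see Carlson for the related infinite product for the logarithmic mean. \cite{Carlson} Comparing pairs by their sums and products is the two-variable case of comparison by elementary symmetric polynomials, which B\^{i}rsan, Neff, and Lankeit and later Sra used for other logarithmic inequalities. \cite{BNL,Sra} The monotonicity of \eqref{mono} is an elementary fact of that kind. Our contribution is the observation that square roots preserve \eqref{H}, together with the resulting proof.

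\subsection{How to apply}

The proof gives information on size as well as direction. Whenever \eqref{H} holds,
\[
\frac{\HR_Q}{\HR_P}\ge\frac{\RR_Q}{\RR_P}
\qquad\text{and}\qquad
\frac{\HR^*_Q}{\HR^*_P}\ge\frac{\RR^*_Q}{\RR^*_P}.
\]
So when the relative risks agree, each cumulative hazard ratio is modified by at least as large a factor as the corresponding relative risk. Simultaneous lower bounds for $R$ and $R^*$, if both are at least 1, are therefore lower bounds for the two ratios on the left.

\section*{Appendix A}

Shannin and Brumback found the probability of agreement by triple integration over a partition of the cube into four regions. \cite[Appendix A]{SB} Here we draw each stratum as a point of the unit square, a picture that goes back to Rothman and to L'Abb\'e et al. \cite{Rothman,Labbe} Kenah describes the contours of several effect measures in this picture. \cite{Kenah}

\subsection*{Theorem: For independent uniform $(0,1)$ risks, the six effect measures agree with probability 5/6.}

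Proof: By Section \ref{Theorem}, the six measures agree if and only if $\RR$ and $\RR^*$ do. The points $P=(p_1,p_2)$ and $Q=(p_3,p_4)$ are independent and uniform in the unit square. We ignore the events of probability zero in which a point lies on the diagonal or a relative risk is the same at both points.

Both relative risks exceed 1 above the diagonal and are less than 1 below it. So they agree whenever $P$ and $Q$ lie on opposite sides, which happens with probability $1/2$.

Let $T(P)$ be the open triangle with vertices $(0,0)$, $(1,1)$, and $P$. Suppose that both points lie above the diagonal. Then $\RR_Q<\RR_P$ says that $Q$ is below the line through $(0,0)$ and $P$, and $\RR^*_Q<\RR^*_P$ says that $Q$ is below the line through $P$ and $(1,1)$. Together they say that $Q\in T(P)$. Hence the relative risks agree exactly when $Q\in T(P)$ or $P\in T(Q)$. The same holds when both points lie below the diagonal, since reflection in the diagonal replaces each relative risk by its reciprocal.

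The events $Q\in T(P)$ and $P\in T(Q)$ are disjoint and equally likely, and each puts both points on the same side. The area of $T(P)$ is $|p_2-p_1|/2$, and $\mathbb{E}|p_2-p_1|=\int_0^1 2u(1-u)\,du=1/3$. Each event thus has probability $1/6$, and the probability of agreement is
\[
\frac12+\frac16+\frac16=\frac56. \tag*{$\square$}
\]

\section*{Appendix B}

Shannin and Brumback remark that their theorem can be applied, through limits, when at most one risk is 0 and at most one is 1. We verify this for all $p\in[0,1]^4$ such that neither stratum is $(0,0)$ or $(1,1)$. Away from these two corners, all six measures extend continuously to the closed square, with the ratios taking values in $[0,\infty]$.

Suppose that $\RR_P\le\RR_Q$ and $\RR^*_P\le\RR^*_Q$. Then both brackets in \eqref{sum} are nonnegative, and so is their sum $D$. For $\varepsilon>0$, replace each $p_i$ by $(p_i+\varepsilon)/(1+2\varepsilon)\in(0,1)$. Each bracket $B$ becomes $(B+\varepsilon D)/(1+2\varepsilon)^2\ge0$, so the new risks satisfy \eqref{H}. By Section \ref{Theorem}, they satisfy $\EM_P\le\EM_Q$ for all six measures. Letting $\varepsilon\to0$ gives the same weak inequalities for $p$, so the six measures agree.

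\begin{thebibliography}{99}
\bibitem{BB} Brumback B., Berg A., On effect-measure modification: Relationships among changes in the relative risk, odds ratio, and risk difference, Stat. Med., 2008, 27(18), 3453--3465.
\bibitem{Sheps} Sheps M.C., Shall we count the living or the dead?, New England Journal of Medicine, 1958, 259(25), 1210--1214.
\bibitem{Huitfeldt} Huitfeldt A., Fox M.P., Murray E.J., Hr\'objartsson A., Daniel R.M., Shall we count the living or the dead?, 2021, arXiv:2106.06316.
\bibitem{SB} Shannin J., Brumback B.A., Disagreement Concerning Effect-Measure Modification, 2021, arXiv:2105.07285.
\bibitem{Briggs} Briggs H., Arithmetica Logarithmica, London, 1624.
\bibitem{Carlson} Carlson B.C., The logarithmic mean, Amer. Math. Monthly, 1972, 79, 615--618.
\bibitem{BNL} B\^{i}rsan M., Neff P., Lankeit J., Sum of squared logarithms -- An inequality relating positive definite matrices and their matrix logarithm, 2013, arXiv:1301.6604.
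\bibitem{Sra} Sra S., Logarithmic inequalities under an elementary symmetric polynomial dominance order, 2015, arXiv:1509.05902.
\bibitem{Rothman} Rothman K.J., A pictorial representation of confounding in epidemiologic studies, Journal of Chronic Diseases, 1975, 28(2), 101--108.
\bibitem{Labbe} L'Abb\'e K.A., Detsky A.S., O'Rourke K., Meta-analysis in clinical research, Annals of Internal Medicine, 1987, 107(2), 224--233.
\bibitem{Kenah} Kenah E., Rothman diagrams: the geometry of association measure modification and collapsibility, 2025, arXiv:2506.23927.
\end{thebibliography}

\end{document}
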